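\documentclass[11pt]{article}

\usepackage{amsmath,amsthm,amssymb}
\usepackage{fullpage}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\D}{\mathcal{D}}
\renewcommand{\P}{\operatorname{\mathbb{P}}}
\newcommand{\E}{\operatorname{\mathbb{E}}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\clip}{\operatorname{clip}}
\newcommand{\tO}{\widetilde O}
\newcommand{\eps}{\epsilon}

\numberwithin{equation}{section}

\title{Train longer, generalize anyway:\\
Constant stability suffices for non-convex learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We show that many passes over a sample can find a stationary point of a
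non-convex population risk at the optimal statistical rate. If the loss is
Lipschitz and the Hessian of the risk has bounded trace, then $n$ examples give
a population gradient of norm $\tO(n^{-1/2})$, whatever the number of
parameters. For arbitrary smooth Lipschitz losses in $d$ parameters we obtain
$\tO(n^{-1/2}+(d/n^2)^{1/3})$. This improves on both the one-pass rate
$n^{-1/3}$ and the uniform convergence rate $\sqrt{d/n}$ throughout
$1\ll d\ll n$.

Both results come from a new use of stability. A procedure whose stability is
only a small constant may overfit, but its bias can be learned and removed by
reweighting the examples. In this way we determine, up to logarithmic factors,
how many examples are needed to give an arbitrary training procedure $T$
population gradients with error $\eps$. The answer is
$\eps^{-2}+\min\{\sqrt{Td}/\eps,\,T/\eps^2\}$. The case $d=1$ closes the gap
between $\sqrt T/\eps$ and $\sqrt T/\eps^2$ for adaptively chosen statistical
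queries.
\end{abstract}

\section{Introduction}

Non-convex models are trained by passing over the same data many times. Hardt,
Recht and Singer~\cite{HRS16} proposed algorithmic stability as the reason that
this is safe. If no single example has much influence on the trained model, then
training and test performance agree. Influence accumulates with every step, so
the argument favors short runs. For non-convex losses their bound needs step
sizes that decay like $1/t$, and such steps sum to only a logarithm of the
training time.

This leaves a basic question. Can additional passes provably produce a better
non-convex model? The standard measure of progress is the norm of the gradient
of the population risk. For smooth losses, one pass with variance reduction
brings it down to $n^{-1/3}$~\cite{FLLZ18}. With unlimited passes, uniform
convergence gives about $\sqrt{d/n}$ in $d$ parameters~\cite{MBM18}. Convex
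losses permit $n^{-1/2}$, up to logarithms, in every
dimension~\cite{FSSSSW19}.

We prove that additional passes beat both non-convex benchmarks, and that they
reach the convex rate for a broad class of models. The obstacle we remove lies in
the usual inequality, which bounds the generalization error by the stability
parameter. To reach error $\eps$ through that inequality, one must make the whole
run $\eps$-stable. We show that this is unnecessary.
\begin{center}
\emph{Stability has to be a small constant.\\
It does not have to be as small as the error.}
\end{center}

A procedure with constant stability behaves as though its examples came from a
tilted version of the true distribution. One tilt accounts for the bias at every
step of the run. It can therefore be learned, and the number of corrections that
this takes does not depend on the training time.

\subsection{Our contributions}

In this overview the Lipschitz constant, the smoothness and the initial
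suboptimality are constants.

Our main tool, Theorem~\ref{thm:scalar}, is an efficient estimator that reuses one
sample for a long sequence of adaptively chosen expectations. It returns noisy
weighted averages, and occasionally adjusts the weights. Applied to gradients, it
lets any training procedure run for $T$ steps as if it had access to the
population risk, with gradient errors of at most $\eps$. The procedure may use
momentum, adaptive step sizes or restarts, and the loss need only be Lipschitz.
Together with the option of a fresh batch for each step, this gives the sample
size
\begin{equation}\label{eq:main}
\widetilde\Theta\left(\frac1{\eps^2}
+\min\Big\{\frac{\sqrt{Td}}{\eps},\ \frac{T}{\eps^2}\Big\}\right).
\end{equation}
Section~\ref{sec:lower} proves the matching lower bound for all $T$ and $d$. The
best earlier upper bound that we know of is
$\tO(\min\{\sqrt{Td},T\}/\eps^2)$. At the statistical limit
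$\eps=\tO(n^{-1/2})$, that bound permits a polylogarithmic number of steps. Ours
permits $n/d$ steps, each of them a full pass over the data.

Section~\ref{sec:nonconvex} derives the rates for non-convex learning. Suppose
that the trace of the Hessian of the population risk is bounded by $B$ in absolute
value. Then we reach a population gradient of norm
\[
\tO\left(\frac{1+B^{1/4}}{\sqrt n}\right),
\]
with no dependence on the number of parameters or on their norm. For constant
$B$, which covers non-convex generalized linear models, this is minimax optimal
up to logarithms. For a smooth two-layer network of width $r$ with a fixed output
layer, it gives $\tO(r^{1/8}/\sqrt n)$ in any input dimension.

For general smooth Lipschitz losses, the non-convex setting of~\cite{HRS16}, we
obtain
\[
\tO\left(\frac1{\sqrt n}+\Big(\frac d{n^2}\Big)^{1/3}\right).
\]
When $d=n^a$ with $0<a<1$, this is polynomially smaller than both $n^{-1/3}$ and
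$\sqrt{d/n}$. When $d\le\sqrt n$ it is optimal up to logarithms.

These theorems concern a modified training procedure and not the plain stochastic
gradient method. The non-convex rates concern stationarity and not global
optimality. We have not tried to optimize constants or logarithmic factors.

\subsection{Related work}

Uniform stability is due to Bousquet and Elisseeff~\cite{BE02}. Since the analysis
of stochastic gradient descent in~\cite{HRS16}, it has been studied for non-smooth
losses~\cite{BFGT20} and for acceleration~\cite{AK21}, and its tail bounds have
been sharpened~\cite{FV19,BKZ20,NN26}. In all of these bounds the error is at least
as large as the stability parameter.

For non-convex losses, one pass finds an $\eps$-stationary point from
$O(\eps^{-4})$ examples~\cite{GL13}, or from $O(\eps^{-3})$ with variance
reduction~\cite{FLLZ18}. These bounds on the number of gradient queries are
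optimal in high dimension~\cite{ACDFSW23}. The recent paper~\cite{Prox26} asks
whether $\eps^{-3}$ remains optimal when examples are reused adaptively. As a bound
on the number of examples, we improve it whenever $d\ll\eps^{-3}$ or
$B\ll\eps^{-2}$. Foster, Sekhari and Sridharan~\cite{FSS18} prove dimension-free
uniform convergence of gradients for generalized linear models, with bounds that
grow with the norm of the parameters. Arora \emph{et al.}~\cite{ABGGMU23} obtain
the rate $(\sqrt d/n)^{2/3}$ under differential privacy for the \emph{empirical}
gradient of a smooth loss. For generalized linear models they state a population
rate that is $n^{-2/5}$ when the rank of the data is unrestricted. The two
optimization schemes that we use are of known types. One is random directional
search, whose cost is governed by the trace of the
Hessian~\cite{NS17,MeZO,DPZero}. The other is variance reduction along a binary
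tree~\cite{AFKT21,ABGGMU23}.

The closest earlier work is on adaptive data analysis. Dwork \emph{et
al.}~\cite{DFHPRR15a} showed that differential privacy prevents overfitting.
Bassily \emph{et al.}~\cite{BNSSSU16} proved that $\tO(\sqrt k/\eps^2)$ examples
suffice for $k$ adaptive queries. The attacks of Hardt and Ullman~\cite{HU14} and
Steinke and Ullman~\cite{SU15} lead to the lower bound $\Omega(\sqrt k/\eps)$. The
extra factor $1/\eps$ is known to be necessary under stronger requirements, such as
post hoc generalization~\cite{NSSSU18} or accuracy on the sample as well as on the
population~\cite{LT25}. To our knowledge the unrestricted question was open.
Livni~\cite{Livni24} studies the corresponding question for gradients.

We borrow several ideas from this literature. Conditioning the sample on the
transcript comes from Jung \emph{et al.}~\cite{JLNRSS20}. Checking answers against
a holdout with noisy thresholds comes from~\cite{DFHPRR15b}. Bounding the number of
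failed checks by the mistakes of an online learner comes from Hardt and
Rothblum~\cite{HR10}, and Liu \emph{et al.}~\cite{LVSUW21} run such a learner over
an auxiliary sample. The reduction from gradients to scalar queries is due to
Feldman, Guzm\'an and Vempala~\cite{FGV17}. Our contribution is to make the
posterior tilt itself the target of the online learner. Its mistake bound then
shrinks with the stability parameter, and the correction can be iterated.

\section{Stability of adaptive procedures}\label{sec:stability}

Examples are drawn independently from an unknown distribution $\D$ on a space $Z$.
For a function $\phi$ on $Z$ we write $\D[\phi]$ for its expectation and $S[\phi]$
for its average over a sample $S$. All functions are measurable. Given a loss
$f(w;z)$ with $w\in\R^d$, the population risk is $R(w)=\D[f(w;\cdot)]$, which we
assume to be finite. Norms of vectors are Euclidean. The map $\clip_I$ sends a
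number to the nearest point of the interval $I$. The notation $\tO$ hides factors
that are polylogarithmic in the parameters of the bound and in the inverse failure
probability.

An \emph{estimator} holds a sample of $n$ examples and interacts with an
\emph{analyst}. At step $t$ the analyst submits a query $\phi_t$, which is a
function from $Z$ to the unit ball of $\R^d$, and receives an answer $a_t$. Each
query may depend on $\D$, on the earlier answers, and on randomness that is
independent of the sample and of the estimator's coins. The main example is a
training procedure, with $\phi_t(z)=\nabla f(w_t;z)$.

\begin{definition}
An estimator is \emph{$(\eps,\delta)$-accurate for $T$ queries in dimension $d$} if,
for every $\D$ and every analyst, with probability at least $1-\delta$ we have
$\|a_t-\D[\phi_t]\|\le\eps$ for all $t\le T$.
\end{definition}

The notion of stability that we use is differential privacy.

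\begin{definition}
A randomized function $\Pi$ of a sample is \emph{$(\gamma,\rho)$-stable} if
\[
\P\{\Pi(S)\in E\}\le e^\gamma\,\P\{\Pi(S')\in E\}+\rho
\]
for all sets $E$ and all samples $S,S'$ that differ in one example.
\end{definition}

We need the standard composition theorem.

\begin{theorem}[{\cite[Theorem 3.20]{DR14}}]\label{thm:comp}
Suppose that $c$ procedures are run in sequence on one sample. Each is chosen from
the earlier outputs, uses fresh randomness, and is $(\kappa,0)$-stable. Then for
every $\rho\in(0,1)$ the list of outputs is
$\big(\kappa\sqrt{2c\ln(1/\rho)}+c\kappa(e^\kappa-1),\,\rho\big)$-stable.
\end{theorem}

The next lemma says that, given a stable output, a typical example follows a tilt
of $\D$. It is a form of the posterior argument of~\cite{JLNRSS20} in which we keep
the density.

\begin{lemma}[Tilt]\label{lem:tilt}
Let $S\sim\D^m$, and let $\Pi=\Pi(S)$ be $(\gamma,\rho)$-stable with countable
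range. For each value $\varpi$ of positive probability there are a function
$q_\varpi\colon Z\to[e^{-\gamma},e^\gamma]$ and a number $r(\varpi)\ge0$ such that
every bounded $\psi\colon Z\to\R$ satisfies
\[
\Big|\E\big[S[\psi]\mid\Pi=\varpi\big]-\D[q_\varpi\psi]\Big|
\le r(\varpi)\,\|\psi\|_\infty\,.
\]
Moreover, $\E r(\Pi)\le2\rho$.
\end{lemma}

\begin{proof}
Let $P$ be the law of $\Pi$. Let $P_z$ be its law when a uniformly random entry of
$S$ is set to $z$, and put $p_\varpi(z)=P_z(\varpi)/P(\varpi)$. By Bayes' rule,
$\E[S[\psi]\mid\Pi=\varpi]=\D[p_\varpi\psi]$. Define
\[
q_\varpi=\clip_{[e^{-\gamma},e^\gamma]}(p_\varpi),\qquad
r(\varpi)=\D\big[|p_\varpi-q_\varpi|\big].
\]
The first claim follows. Stability gives $P_z(E)\le e^\gamma P_{z'}(E)+\rho$ for all
$z,z'$. Averaging over $z'$, or over $z$, shows that $P_z(E)\le e^\gamma P(E)+\rho$
and $P(E)\le e^\gamma P_z(E)+\rho$ for every $z$ and $E$. Hence
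\[
\E|p_\Pi(z)-q_\Pi(z)|
\le\sum_\varpi\big(P_z(\varpi)-e^\gamma P(\varpi)\big)_+
+e^{-\gamma}\sum_\varpi\big(P(\varpi)-e^\gamma P_z(\varpi)\big)_+\le2\rho\,.
\]
Now average over $z\sim\D$.
\end{proof}

\subsection{Properties of the reweighting rule}

Two tilts of the same distribution differ by a bounded reweighting. The perceptron
rule learns this reweighting, and it needs to know neither the tilts nor the
distribution.

\begin{lemma}[Few corrections]\label{lem:few}
Let $0<\gamma\le1/16$ and $\tau>0$. Let $q\colon Z\to[e^{-2\gamma},e^{2\gamma}]$ and
$q'\colon Z\to[e^{-\gamma},e^{\gamma}]$. Given functions
$\psi^1,\dots,\psi^c\colon Z\to[-2,2]$, define
\[
h^0=1,\qquad
h^i=\clip_{[e^{-3\gamma},e^{3\gamma}]}\big(h^{i-1}+\tau\psi^i/5\big).
\]
If $\D[q'\psi^i]-\D[q\,h^{i-1}\psi^i]\ge\tau$ for every $i\le c$, then
$c<100\gamma^2/\tau^2$.
\end{lemma}

\begin{proof}
Use the inner product $\langle g,g'\rangle=\D[q\,g\,g']$ and let $h^\star=q'/q$. The
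hypothesis reads $\langle h^\star-h^{i-1},\psi^i\rangle\ge\tau$. Also
$\|\psi^i\|^2\le4e^{1/8}<5$. Since $h^\star$ takes values in
$[e^{-3\gamma},e^{3\gamma}]$, clipping does not increase the distance to $h^\star$ at
any point. Therefore
\[
\|h^\star-h^i\|^2\le\|h^\star-h^{i-1}\|^2-\frac{2\tau^2}5+\frac{\tau^2}{25}\cdot5
=\|h^\star-h^{i-1}\|^2-\frac{\tau^2}5\,.
\]
Finally $|h^\star-1|\le e^{3\gamma}-1\le4\gamma$, so that
$\|h^\star-h^0\|^2\le16e^{1/8}\gamma^2<20\gamma^2$.
\end{proof}

\section{Accuracy from constant stability}\label{sec:estimator}

We first treat scalar queries.

\begin{theorem}\label{thm:scalar}
For all $k\ge1$ and $\eps,\delta\in(0,1/2]$ there is an estimator that is
$(\eps,\delta)$-accurate for $k$ queries $\phi_t\colon Z\to[-1,1]$ and uses
\[
n=O\left(\Big(\frac{\sqrt k}{\eps}\log^2\frac1\eps
+\frac1{\eps^2}\log^3\frac1\eps\Big)\log^{3/2}\frac k{\eps\delta}\right)
\]
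examples. It evaluates each query once on each example, and it performs
$\tO(n(k+\eps^{-2}))$ further arithmetic operations.
\end{theorem}

\subsection{Proof idea: Learning the bias}

Answer every query by its average over a training block $S_0$, plus noise of size
about $\eps$. If the block has about $\sqrt k/\eps$ examples, then the transcript is
stable with a constant parameter $\gamma_0$. The answers may be wrong by a constant.
By Lemma~\ref{lem:tilt}, however, all of them are right for a single tilt of $\D$.

Now check each answer against a second block $S_1$, and reweight $S_0$ whenever the
check fails. By Lemma~\ref{lem:few}, this happens about $c_1=\gamma_0^2/\eps^2$ times
at most. With noisy thresholds, only the failed checks cost stability. If $S_1$ has
$m$ examples, its stability parameter is therefore about
\[
\gamma_1\approx\frac{\sqrt{c_1}}{m\eps}=\frac{\gamma_0}{m\eps^2}\,.
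\]
So about $\eps^{-2}$ additional examples halve the tilt. The answers are now right
for the smaller tilt that belongs to $S_1$. We correct $S_1$ against a third block
in the same way, and so on. After $\log_2(1/\eps)$ blocks the tilt is below $\eps$.

The tilts are defined by the \emph{final} transcript. The estimator never sees them.
They appear only in the analysis, where each serves as a fixed target for the whole
run.

\subsection{The estimator}

Set
\[
J=\lceil\log_2(1/\eps)\rceil,\qquad \tau=\frac{\eps}{8J},\qquad
\rho=\frac{\delta\tau}{24J},\qquad \gamma_j=2^{-j-3}\quad(0\le j\le J).
\]
The budgets are $c_j=\lceil100\gamma_j^2/\tau^2\rceil$ for $1\le j\le J$, and
$c_0=k+c_1+\dots+c_J$. Finally, let
\[
\Lambda=\ln\frac{4Jc_0}{\rho},\qquad b=\frac{\tau}{4\Lambda},\qquad
m=\left\lceil\frac{1500\,\Lambda^{3/2}}{\tau}\Big(\sqrt k+\frac1\tau\Big)\right\rceil .
\]
Since $\gamma_j\ge\eps/16\ge\tau/2$, we have $c_j\le104\gamma_j^2/\tau^2$ for
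$j\ge1$. Summing gives $c_0\le k+\tau^{-2}$. Consequently
\begin{equation}\label{eq:budget}
\sqrt{c_j}\le11\,\gamma_j\big(\sqrt k+1/\tau\big)\qquad(0\le j\le J).
\end{equation}

The estimator splits $n=(J+1)m$ examples into blocks $S_0,\dots,S_J$ of size $m$.
Each block has its own sequence of independent Laplace variables with density
$e^{-|x|/b}/(2b)$, which we call its \emph{noise}. Each block $j\ge1$ also has a
weight function $h_j$, initially equal to $1$, and an offset $\nu_j$ taken from its
noise. Given a query $\phi$, the estimator repeats the following \emph{round} until
it gives an answer.

\begin{enumerate}
\item Let $\psi_J=\phi$, and let $\psi_{j-1}=h_j\psi_j$ for $j=J,\dots,1$.
\item Take fresh noise $\zeta$ from block $0$. Let $v$ be $S_0[\psi_0]+\zeta$,
rounded to the nearest multiple of $\tau/2$.
\item For $j=1,\dots,J$ in this order, and for each sign $s\in\{+1,-1\}$, take fresh
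noise $\zeta$ from block $j$ and check whether
\[
s\big(S_j[\psi_j]-v\big)+\zeta<3j\tau+\nu_j\,.
\]
At the first check that fails, block $j$ raises an \emph{alarm}. If this is its
$c_j$-th alarm, halt. Otherwise set
\[
h_j\leftarrow\clip_{[e^{-3\gamma_j},e^{3\gamma_j}]}\big(h_j+s\tau\psi_j/5\big),
\]
replace $\nu_j$ by fresh noise from block $j$, and begin a new round.
\item If all checks pass, answer $v$.
\end{enumerate}

After a halt, all remaining queries get the answer $0$. Weights and offsets carry
over from one query to the next. Every product of weights is at most $e^{3/8}$, so
$|\psi_j|\le2$ at all times. Every round ends with an answer or an alarm, so there
are at most $c_0$ rounds. The weights need to be stored only at the $n$ examples,
and a round then takes $O(nJ)$ operations. This gives the bounds on sample size and
running time in Theorem~\ref{thm:scalar}.

\subsection{Stability of each block}

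By conditioning on its randomness, we may assume that the analyst is deterministic.
Let the \emph{transcript} $\Pi$ be the list of all values $v$ and of the outcomes of
all checks. Its range is countable. It determines all queries, weights and answers.

\begin{lemma}\label{lem:stable}
For each $0\le j\le J$, the transcript is a $(\gamma_j,\rho)$-stable function of
$S_j$, where the other blocks count as independent randomness.
\end{lemma}

\begin{proof}
It suffices to prove the claim with the examples and the noise of all other blocks
fixed. Replacing one example changes $S_j[\psi]$ by at most $4/m$ when $|\psi|\le2$.
Let $\kappa=12/(mb)$.

For $j=0$, the transcript is determined by at most $c_0$ values $v$. Shifting the
Laplace density by $4/m$ changes it by a factor of at most $e^{4/(mb)}$. So each
value is $(\kappa,0)$-stable given the earlier ones.

For $j\ge1$, cut the interaction after each alarm of block $j$. This gives at most
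$c_j$ segments, each with a fresh offset. Given the earlier segments, the checks that
block $j$ will face in the current one, as long as they all pass, form a fixed finite
list. The segment is determined by the position of the first failure in this list,
or by the absence of a failure. By Lemma~\ref{lem:threshold} in the appendix, this
outcome is $(\kappa,0)$-stable.

In both cases Theorem~\ref{thm:comp} applies with $c=c_j$. By~\eqref{eq:budget},
\[
\kappa\sqrt{2c_j\Lambda}
=\frac{48\sqrt2\,\Lambda^{3/2}\sqrt{c_j}}{m\tau}
\le\frac{48\sqrt2\cdot11}{1500}\,\gamma_j\le\frac{\gamma_j}2\,.
\]
Here $\Lambda\ge\ln(1/\rho)\ge1$. In particular $\kappa\le1$, and so
$c_j\kappa(e^\kappa-1)\le2c_j\kappa^2\le\gamma_j^2/4\le\gamma_j/2$.
\end{proof}

\subsection{Accuracy of the answers}

\begin{proof}[Proof of Theorem~\ref{thm:scalar}]
Block $0$ uses at most $c_0$ noise variables, and every other block uses at most
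$3c_0$. Let $G$ be the event that all of these variables, at most $4Jc_0$ in number,
are bounded by $\tau/4$ in absolute value. Then
$\P(G^c)\le4Jc_0e^{-\Lambda}=\rho$. On $G$, in every round,
\begin{equation}\label{eq:empirical}
\begin{aligned}
|S_0[\psi_0]-v|&\le\tau/2,\\
s(S_j[\psi_j]-v)&\le3j\tau+\tau/2&&\text{if check $(j,s)$ passes},\\
s(S_j[\psi_j]-v)&\ge3j\tau-\tau/2&&\text{if check $(j,s)$ fails}.
\end{aligned}
\end{equation}

We first transfer these inequalities to the tilts. By Lemma~\ref{lem:stable}, we can
apply Lemma~\ref{lem:tilt} to each block. This gives functions $q_{j,\varpi}$ with
values in $[e^{-\gamma_j},e^{\gamma_j}]$ and errors $r_j(\varpi)$. Define
\[
X(\varpi)=4\P(G^c\mid\Pi=\varpi)+2\sum_{j=0}^Jr_j(\varpi).
\]
Then $\E X(\Pi)\le4\rho+4(J+1)\rho\le12J\rho$. By Markov's inequality,
$X(\Pi)\le\tau/2$ with probability at least $1-24J\rho/\tau=1-\delta$.

Fix a transcript $\varpi$ with $X(\varpi)\le\tau/2$, and write $q_j=q_{j,\varpi}$.
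We show that all of its answers are accurate. Note that $\P(G\mid\Pi=\varpi)>0$. If
$|\psi|\le2$, then further conditioning on $G$ changes the conditional mean of
$S_j[\psi]$ by at most $4\P(G^c\mid\Pi=\varpi)$. Hence
\[
\Big|\E\big[S_j[\psi]\mid\Pi=\varpi,\,G\big]-\D[q_j\psi]\Big|\le X(\varpi)\le\tau/2\,.
\]
The functions $\psi_j$, the values $v$ and the outcomes of the checks are all fixed
by $\varpi$. We may therefore take conditional expectations
in~\eqref{eq:empirical}. In every round,
\begin{equation}\label{eq:tilted}
\begin{aligned}
|\D[q_0\psi_0]-v|&\le\tau,\\
s(\D[q_j\psi_j]-v)&\le(3j+1)\tau&&\text{if check $(j,s)$ passes},\\
s(\D[q_j\psi_j]-v)&\ge(3j-1)\tau&&\text{if check $(j,s)$ fails}.
\end{aligned}
\end{equation}

Next we count the alarms. Suppose that check $(j,s)$ fails in some round. Either
$j=1$, or both checks of block $j-1$ have passed in the same round. In both cases
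$|\D[q_{j-1}\psi_{j-1}]-v|\le(3j-2)\tau$. Since $\psi_{j-1}=h_j\psi_j$, the last line
of~\eqref{eq:tilted} yields
\[
\D[q_j\,(s\psi_j)]-\D[q_{j-1}\,h_j\,(s\psi_j)]\ge\tau\,.
\]
The weight $h_j$ changes only at the alarms of block $j$. So these alarms satisfy the
hypothesis of Lemma~\ref{lem:few} with $\gamma=\gamma_j$, $q=q_{j-1}$ and $q'=q_j$.
Their number is less than $100\gamma_j^2/\tau^2\le c_j$, and the estimator never
halts.

Every query $\phi$ is thus answered by a value $v$ that passes both checks of block
$J$. As $\psi_J=\phi$ and $\gamma_J\le\eps/8$,
\[
|v-\D[\phi]|\le(3J+1)\tau+\big|\D[(q_J-1)\phi]\big|
\le\frac\eps2+2\gamma_J\le\eps\,.\qedhere
\]
\end{proof}

\subsection{Gradients}

To pass to vectors we use Kashin's representation, following~\cite{FGV17}.

\begin{theorem}[\cite{Kashin77,LV10}]\label{thm:kashin}
There is an absolute constant $K\ge1$ with the following property. For each $d$ there
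is a matrix $U\in\R^{d\times2d}$ with orthonormal rows such that every $x$ in the unit
ball of $\R^d$ equals $\frac K{\sqrt d}Uy$ for some $y\in[-1,1]^{2d}$.
\end{theorem}

\begin{theorem}\label{thm:vector}
For all $T,d\ge1$ and $\eps,\delta\in(0,1/2]$ there is an estimator that is
$(\eps,\delta)$-accurate for $T$ queries in dimension $d$ and uses
\[
n=\tO\left(\frac1{\eps^2}
+\min\Big\{\frac{\sqrt{Td}}\eps,\ \frac T{\eps^2}\Big\}\right)
\]
examples.
\end{theorem}

\begin{proof}
Let $y(x)$ be the coefficient vector of least norm in Theorem~\ref{thm:kashin}.
Replace each query $\phi$ by the $2d$ scalar queries $z\mapsto y_i(\phi(z))$. Answer
these by Theorem~\ref{thm:scalar}, with $k=2Td$ and accuracy $\eps/(\sqrt2K)$. If $a$
is the vector of answers, then
\[
\Big\|\frac K{\sqrt d}Ua-\D[\phi]\Big\|
\le\frac K{\sqrt d}\,\big\|a-\D[y\circ\phi]\big\|\le\eps\,.
\]
This gives the first term of the minimum.

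For the second, use a fresh batch for each query. The mean of $m$ independent vectors
in the unit ball has expected distance at most $1/\sqrt m$ from its expectation. By
McDiarmid's inequality, the distance exceeds $(1+\sqrt{2\ln(T/\delta)})/\sqrt m$ with
probability at most $\delta/T$.
\end{proof}

Taking the queries to be $\nabla f(w_t;\cdot)/L$ gives the statement for training.

\begin{corollary}\label{cor:train}
Assume that $f(\cdot\,;z)$ is differentiable and $L$-Lipschitz for every $z$, and let
$\eps\le L/2$. Consider any procedure that requests gradients at $T$ points, each
chosen from the earlier responses. From $\tO(L^2/\eps^2+L\sqrt{Td}/\eps)$ examples one
can supply responses $g_t$ such that, with probability at least $1-\delta$,
$\|g_t-\nabla R(w_t)\|\le\eps$ for all $t\le T$.
\end{corollary}

\section{Non-convex risk minimization}\label{sec:nonconvex}

We now turn accurate answers into learning rates. Throughout this section
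$f(\cdot\,;z)$ is $L$-Lipschitz on $\R^d$ for every $z$, and the starting point
satisfies $R(w_0)-\inf R\le\Delta$.

\subsection{Risks with bounded Hessian trace}

Our first result assumes no smoothness of the individual losses, and its bound does
not involve $d$, even in the logarithmic factors.

\begin{theorem}\label{thm:trace}
Assume that $R$ is twice continuously differentiable, with $|\tr\nabla^2R(w)|\le B$
for all $w$. For every $\eps\in(0,L]$ there is an algorithm that uses
\[
n=\tO\left(\frac{L^2+L\sqrt{B\Delta}}{\eps^2}\right)
\]
examples and returns a point $\hat w$ with $\E\|\nabla R(\hat w)\|\le\eps$. It makes
$\tO(1+B\Delta/\eps^2)$ passes over the sample.
\end{theorem}

\begin{proof}
Set
\[
\lambda=2\sqrt{\ln(16L/\eps)},\qquad \sigma=\frac\eps{4\lambda B},\qquad
\xi=\frac\eps{32\lambda},\qquad
k=\left\lceil\frac{16\lambda^2B\Delta}{\eps^2}\right\rceil .
\]
Note that $\lambda\ge2\sqrt{\ln16}>3$, and that $e^{-\lambda^2/4}\le1/(4\lambda)$ for
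all $\lambda\ge2\sqrt{\ln16}$.

At step $t=0,\dots,k-1$, draw $u_t\sim N(0,I_d)$ and let
\[
\varphi_t(z)=\frac{f(w_t+\sigma u_t;z)-f(w_t-\sigma u_t;z)}{2\sigma}\,,\qquad
\Phi_t=\D[\varphi_t].
\]
Submit $\clip_{[-1,1]}(\varphi_t/(\lambda L))$ to the estimator of
Theorem~\ref{thm:scalar}, run with accuracy $\eps'=\xi/(\lambda L)$ and failure
probability $\eps'/2$. Clip the answer to $[-1,1]$ and multiply it by $\lambda L$ to
get $a_t$. Let $s_t\in\{\pm1\}$ be the sign of $a_t$, and set
\[
w_{t+1}=w_t-s_t\sigma u_t\,.
\]
Return a uniformly random point among $w_0,\dots,w_{k-1}$. The number of examples is
$\tO(L^2/\eps^2+L\sqrt k/\eps)$, as claimed.

We begin with the error of $a_t$. Fix $w_t$ and $z$. As a function of $u_t$, the value
$\varphi_t(z)$ is odd and $L$-Lipschitz. Gaussian concentration gives
$\P\{|\varphi_t(z)|>Lx\}\le2e^{-x^2/2}$. So clipping $\varphi_t(z)$ at $\pm\lambda L$
changes it by at most
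$2Le^{-\lambda^2/2}=\frac\eps8e^{-\lambda^2/4}\le\xi$ in expectation. The estimator
adds an error of at most $\xi$ when it succeeds. Its failure adds at most
$2\lambda L\cdot\eps'/2=\xi$ in expectation. Thus
\begin{equation}\label{eq:at}
\E|a_t-\Phi_t|\le3\xi\,.
\end{equation}

Next we bound the progress of one step. By the definition of $\Phi_t$,
\[
R(w_{t+1})=\frac{R(w_t+\sigma u_t)+R(w_t-\sigma u_t)}2-\sigma s_t\Phi_t\,.
\]
Also $s_t\Phi_t\ge|\Phi_t|-2|a_t-\Phi_t|$. Let $R_\sigma(w)=\E R(w+\sigma u)$, where
$u\sim N(0,I_d)$. Lemma~\ref{lem:heat} in the appendix shows that
$R_\sigma\le R+B\sigma^2/2$. Since $u_t$ is independent of $w_t$, this
and~\eqref{eq:at} give
\[
\E R(w_{t+1})\le\E R(w_t)+\frac{B\sigma^2}2-\sigma\E|\Phi_t|+6\sigma\xi\,.
\]
Summing over $t$,
\begin{equation}\label{eq:descent}
\frac1k\sum_{t<k}\E|\Phi_t|\le\frac\Delta{k\sigma}+\frac{B\sigma}2+6\xi
\le\frac\eps\lambda\Big(\frac14+\frac18+\frac3{16}\Big)=\frac{9\eps}{16\lambda}\,.
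\end{equation}

It remains to relate $\Phi_t$ to the gradient. Write $\E_t$ for the expectation given
$w_t$. Gaussian integration by parts gives $\nabla R_\sigma(w_t)=\E_t[u_t\Phi_t]$. As
$\Phi_t$ is odd and $L$-Lipschitz in $u_t$, the Gaussian Poincar\'e inequality gives
$\E_t\Phi_t^2\le L^2$. Let $g$ be the component of $u_t$ in the direction of
$\nabla R_\sigma(w_t)$, or in any fixed direction if this gradient is zero. It is
standard normal, so $\E_t(|g|-\lambda)_+^2\le4e^{-\lambda^2/2}$. By the Cauchy--Schwarz
inequality,
\[
\|\nabla R_\sigma(w_t)\|=\E_t[g\Phi_t]
\le\lambda\E_t|\Phi_t|+2Le^{-\lambda^2/4}=\lambda\E_t|\Phi_t|+\frac\eps8\,.
\]
Lemma~\ref{lem:heat} also shows that $\|\nabla R-\nabla R_\sigma\|\le B\sigma\le\eps/12$.
Together with~\eqref{eq:descent}, we obtain
$\E\|\nabla R(\hat w)\|\le(\frac9{16}+\frac18+\frac1{12})\eps\le\eps$.
\end{proof}

The improvement in Theorem~\ref{thm:scalar} is essential here. With the earlier bound
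$\sqrt k/\eps^2$, the same search would need $\sqrt B\,\eps^{-3}$ examples. For smooth
losses and $B\ge1$ that is no better than one pass.

Here are two examples. Assume that $\|x\|\le1$, and that the functions
$\ell(\cdot\,,y)$ and $\varsigma$ have two continuous derivatives, both bounded by $1$.
For the generalized linear loss $\ell(\langle w,x\rangle,y)$ we may take $L=B=1$. The
rate is then $\tO(n^{-1/2})$ for constant $\Delta$, with no convexity and no constraint
on $w$. Next consider a two-layer network with fixed output weights
$\alpha_j\in[-1,1]$,
\[
f(w;(x,y))=\ell\Big(\frac1{\sqrt r}\sum_{j=1}^r\alpha_j\,
\varsigma(\langle w^{(j)},x\rangle),\ y\Big).
\]
The chain rule gives $L=1$ and $B=1+\sqrt r$. The rate is $\tO(r^{1/8}/\sqrt n)$, which
beats $n^{-1/3}$ for all widths $r\ll n^{4/3}$.

\subsection{General smooth losses}

A $\beta$-smooth loss has Hessian trace at most $\beta d$. When every individual loss is
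smooth we can do better than this suggests, because the difference of the gradients at
two nearby points is a query with a small range.

\begin{theorem}\label{thm:smooth}
Assume that $\nabla f(\cdot\,;z)$ is $\beta$-Lipschitz for every $z$. For all
$\eps\in(0,L]$ and $\delta\in(0,1/2]$ there is an algorithm that uses
\[
n=\tO\left(\frac{L^2}{\eps^2}+\frac{\sqrt{\beta\Delta L\,d}}{\eps^{3/2}}\right)
\]
examples and, with probability at least $1-\delta$, returns a point $\hat w$ with
$\|\nabla R(\hat w)\|\le\eps$.
\end{theorem}

\begin{proof}
Let $T=\lfloor8\beta\Delta/\eps^2\rfloor$. At step $t=0,\dots,T$ we form an estimate
$g_t$ of $\nabla R(w_t)$. If $\|g_t\|\le3\eps/4$, we return $w_t$. Otherwise we set
\[
w_{t+1}=w_t-\frac\eps{2\beta}\cdot\frac{g_t}{\|g_t\|}\,.
\]
Suppose that all estimates have error at most $\eps/4$. Then a returned point has
gradient norm at most $\eps$. A step that is taken satisfies
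$\langle\nabla R(w_t),g_t\rangle/\|g_t\|\ge\eps/2$, and by smoothness it lowers $R$ by at
least $\eps^2/(8\beta)$. Taking $T+1$ steps would lower $R$ by more than $\Delta$, so a
point is returned.

We now construct the estimates. Let $H=\lceil\log_2(L/\eps)\rceil$ and
$\xi=\eps/(4(H+1))$. Compute $g_0$ with error $\xi$ from a separate batch of
$\tO(L^2/\eps^2)$ examples. The \emph{level} of a time $t\ge1$ is the largest $l\le H$
such that $2^l$ divides $t$. At level $H$, let $g_t$ be an estimate of $\nabla R(w_t)$. At
a level $l<H$, let $g_t$ be $g_{t-2^l}$ plus an estimate of
\[
\D\big[\nabla f(w_t;\cdot)-\nabla f(w_{t-2^l};\cdot)\big].
\]
Each $g_t$ is a sum of at most $H+1$ estimates, so error $\xi$ in each of them is enough.

There are at most $T/2^l$ queries of level $l$, and their values have norm at most
$2^l\eps$. For $l<H$ this follows from smoothness and the length of the steps. For $l=H$
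it follows from $L\le2^H\eps$. Give each level that occurs its own sample and its own copy
of the estimator in Theorem~\ref{thm:vector}. Divide its queries by $2^l\eps$, and ask for
accuracy $2^{-l}/(4(H+1))$. For each copy, the rest of the algorithm is an analyst whose
randomness is independent of that copy's sample and coins. Allow failure probability
$\delta/(H+2)$ for each copy and for the first batch. The total number of examples is
\[
\tO\Big(\frac{L^2}{\eps^2}\Big)+\sum_{l=0}^H\tO\Big(4^l+2^l\sqrt{dT/2^l}\Big)
=\tO\Big(\frac{L^2}{\eps^2}+\sqrt{\frac{dTL}\eps}\Big).\qedhere
\]
\end{proof}

\subsection{Optimality}

The term $L^2/\eps^2$ cannot be avoided, even for convex losses on the
line~\cite{FSSSSW19}. For completeness, here is an instance that meets our assumptions.
Suppose that $\eps\le L/16$ and $45\eps^2\le\beta\Delta$. Let $z\in\{\pm1\}$ have mean
$\pm8\eps/L$, and let
\[
f(w;z)=\frac L2zw+\frac{64\eps^2}\beta\ln\cosh\frac{\beta w}{8\eps}\,.
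\]
This loss is $L$-Lipschitz and $\beta$-smooth, we may take $B=\beta$, and
$R(0)-\inf R\le64\eps^2\ln2/\beta\le\Delta$. Moreover $|R'(w)|\ge4\eps$ unless $w$ and
$\E z$ have opposite signs. An algorithm with $\E|R'(\hat w)|\le\eps$, or one that
succeeds with probability $3/4$, therefore finds the sign of $\E z$ with probability at
least $3/4$. This takes $\Omega(L^2/\eps^2)$ examples. In this range of $\eps$, and up to
logarithmic factors, Theorem~\ref{thm:trace} is thus minimax optimal when
$B\Delta=O(L^2)$. Theorem~\ref{thm:smooth} is optimal in the same sense when
$d=O(L^3/(\beta\Delta\eps))$.

\section{The limit of sample reuse}\label{sec:lower}

We finally show that Theorem~\ref{thm:vector} is tight for all $T$ and $d$, which completes
the proof of~\eqref{eq:main}. The attack follows the interactive fingerprinting method of
Steinke and Ullman~\cite{SU15}. For vector queries we must also control how many examples
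one answer can expose, and this is the source of the term $T/\eps^2$.

\begin{theorem}\label{thm:lower}
There is an absolute constant $c>0$ such that the following holds. Let $T,d\ge1$, let
$\eps\le10^{-3}$, and let
\[
n\le c\left(\frac1{\eps^2}+\min\Big\{\frac{\sqrt{Td}}\eps,\ \frac T{\eps^2}\Big\}\right).
\]
Then there is a finite space $Z$ on which no estimator with $n$ examples is
$(\eps,10^{-3})$-accurate for $T$ queries in dimension $d$.
\end{theorem}

\begin{proof}
Estimating the bias of a coin takes $\Omega(\eps^{-2})$ examples, so it suffices to treat
the second term. Let
\[
p=100\eps,\qquad N=\lceil10^4(n+p^{-2})\rceil,\qquad \Theta=100\,p\sqrt{Td}\,.
\]
An example is an index $i\in\{1,\dots,N\}$ together with $T$ keys in $\{\pm1\}^d$. Draw
independent uniform keys $k_{1,i},\dots,k_{T,i}$ for each $i$, and let $\D$ be uniform on
the resulting $N$ examples. Let $I$ be the set of indices in the sample. Suppose that the
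estimator is accurate. Its guarantee then also holds on average over the keys.

\emph{The analyst.}
The analyst keeps a set $A_t$ of active indices, starting with all of them. At step $t$ it
draws $\mu_t\in[-p,p]^d$, with independent coordinates of density
$\cos^2(\pi u/(2p))/p$. It then draws $x_{t,1},\dots,x_{t,N}\in\{\pm1\}^d$ with mean
$\mu_t$, all entries being independent given $\mu_t$. For active $i$ it forms the
coordinatewise product $e_{t,i}=k_{t,i}\odot x_{t,i}$. The query maps an example with
active index $i$ and $t$-th key $k$ to $k\odot e_{t,i}/\sqrt d$, and maps all other
examples to $0$. Thus
\[
\sqrt d\;\D[\phi_t]=\frac1N\sum_{i\in A_t}x_{t,i}\,.
\]
Let $\hat\mu_t$ be $\sqrt d$ times the answer, projected onto $[-p,p]^d$. With
coordinatewise operations, put $y_{t,i}=(x_{t,i}-\mu_t)/(1-\mu_t^2)$. Given $\mu_t$, its
entries are centered, are bounded by $2$, and have variance at most $2$. Each active index
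receives the score $\langle\hat\mu_t,y_{t,i}\rangle$. An index is deactivated as soon as
its total score exceeds $\Theta$ in absolute value.

Condition on the sample, the estimator's coins and the earlier steps. For active
$i\notin I$, the vectors $e_{t,i}$ are uniform and independent of $\mu_t$ and of all
$x_{t,i'}$, because the keys $k_{t,i}$ have not been used. If we condition on these
vectors too, then $\hat\mu_t$ is a function of $(x_{t,i})_{i\in I\cap A_t}$ alone.

\emph{The answers are close to $\mu_t$.}
For $i\notin I$ the total score is therefore a martingale, with variance at most $2p^2dT$.
By Kolmogorov's inequality, such an index is deactivated with probability at most
$2\cdot10^{-4}$. Hence $\E[1-|A_t|/N]\le3\cdot10^{-4}$, and
\[
\E\big\|\sqrt d\;\D[\phi_t]-\mu_t\big\|^2
\le\frac dN+3\cdot10^{-4}p^2d\le4\cdot10^{-4}p^2d\,.
\]
Projection does not increase the distance to $\mu_t$, and that distance is at most
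$2p\sqrt d$ even if the estimator fails. So
\begin{equation}\label{eq:close}
\E\|\hat\mu_t-\mu_t\|^2\le2\eps^2d+8\cdot10^{-4}p^2d+4\cdot10^{-3}p^2d=0.005\,p^2d\,.
\end{equation}

\emph{The sample collects a large score.}
Let $\chi(u)=(\pi/p)\tan(\pi u/(2p))$, which is minus the logarithmic derivative of the
density above. Under that density, $\E[u\chi(u)]=1$ and $\E\chi(u)^2=\pi^2/p^2$. The vector
$y_{t,i}$ is the gradient in $\mu_t$ of the log-likelihood of $x_{t,i}$. Differentiating
the conditional mean of $\hat\mu_t$, integrating by parts and using~\eqref{eq:close}, we get
\[
\E\sum_{i\in I\cap A_t}\langle\hat\mu_t,y_{t,i}\rangle
=\E\langle\hat\mu_t,\chi(\mu_t)\rangle
\ge d-\frac{\pi\sqrt d}p\sqrt{0.005\,p^2d}\ge\frac d2\,.
\]
The sum of the final scores over $I$ therefore has expectation at least $Td/2$.

\emph{A small sample cannot hold this score.}
Let $B_t\subseteq I$ consist of the indices deactivated at step $t$, so that
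$\sum_t|B_t|\le n$. Let $Y_t$ be the matrix with rows $y_{t,i}$ for $i\in I$. The final
score of an index is at most $\Theta$, plus its last score if it is deactivated. So the sum
of the final scores over $I$ is at most
\[
n\Theta+\sum_t\sqrt{|B_t|}\;\|Y_t\|_{\mathrm{op}}\;p\sqrt d
\le n\Theta+p\sqrt{dn}\,\Big(\sum_t\|Y_t\|_{\mathrm{op}}^2\Big)^{1/2}.
\]
An $n\times d$ matrix $Y$ with independent centered entries bounded by $2$ satisfies
$\E\|Y\|_{\mathrm{op}}^2=O(n+d)$~\cite[Theorem 4.4.5]{Vershynin18}. Taking expectations, we
find an absolute constant $C$ such that
\[
Td\le Cp\,\big(n\sqrt{Td}+d\sqrt{nT}\big).
\]
Hence $n\ge\sqrt{Td}/(2Cp)$ or $n\ge T/(2Cp)^2$.
\end{proof}

The queries in this proof come from a finite list, and they are gradients of a single loss.
Choose well-separated points $w_\phi$, one for each query. Let $f(w;z)$ be the sum of the
functions $\langle\phi(z),w-w_\phi\rangle$, each multiplied by a fixed smooth bump that
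equals $1$ near $w_\phi$. This loss is $O(1)$-Lipschitz and $O(1)$-smooth, and
$\nabla f(w_\phi;z)=\phi(z)$. Note that the theorem limits the estimation of gradients at
points chosen by an arbitrary analyst. It is not a lower bound for finding a stationary
point.

\section{Future Work and Open Problems}

We have used stability to bound how much there is to learn about a procedure's own bias,
and then removed that bias. Several questions remain.

\paragraph{Optimal rates for stationarity.}
We do not know whether the term $\sqrt d\,\eps^{-3/2}$ in Theorem~\ref{thm:smooth}, or the
factor $\sqrt B$ in Theorem~\ref{thm:trace}, is necessary. A learner need not estimate the
gradient accurately along its entire path, so Theorem~\ref{thm:lower} does not decide this.

\paragraph{Plain stochastic gradient.}
Our estimator adds noise and adjusts weights. Does the sampling noise of the ordinary
stochastic gradient method produce a bounded tilt on natural problems? If so, a small holdout
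might be enough to correct its bias over many epochs.

\paragraph{Fewer passes.}
We have saved examples at the price of computation. It is open how many evaluations of the loss
are needed to attain the rates of Section~\ref{sec:nonconvex}.

\begin{thebibliography}{99}
\small

\bibitem{ACDFSW23}
Y.~Arjevani, Y.~Carmon, J.~Duchi, D.~Foster, N.~Srebro, and B.~Woodworth.
Lower bounds for non-convex stochastic optimization. \emph{Mathematical Programming}, 2023.

\bibitem{ABGGMU23}
R.~Arora, R.~Bassily, T.~Gonz\'alez, C.~Guzm\'an, M.~Menart, and E.~Ullah.
Faster rates of convergence to stationary points in differentially private optimization. In \emph{ICML}, 2023.

\bibitem{AFKT21}
H.~Asi, V.~Feldman, T.~Koren, and K.~Talwar.
Private stochastic convex optimization: Optimal rates in $\ell_1$ geometry. In \emph{ICML}, 2021.

\bibitem{AK21}
A.~Attia and T.~Koren.
Algorithmic instabilities of accelerated gradient descent. In \emph{NeurIPS}, 2021.

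\bibitem{BFGT20}
R.~Bassily, V.~Feldman, C.~Guzm\'an, and K.~Talwar.
Stability of stochastic gradient descent on nonsmooth convex losses. In \emph{NeurIPS}, 2020.

\bibitem{BNSSSU16}
R.~Bassily, K.~Nissim, A.~Smith, T.~Steinke, U.~Stemmer, and J.~Ullman.
Algorithmic stability for adaptive data analysis. In \emph{STOC}, 2016.

\bibitem{BE02}
O.~Bousquet and A.~Elisseeff. Stability and generalization. \emph{JMLR}, 2002.

\bibitem{BKZ20}
O.~Bousquet, Y.~Klochkov, and N.~Zhivotovskiy.
Sharper bounds for uniformly stable algorithms. In \emph{COLT}, 2020.

\bibitem{DFHPRR15a}
C.~Dwork, V.~Feldman, M.~Hardt, T.~Pitassi, O.~Reingold, and A.~Roth.
Preserving statistical validity in adaptive data analysis. In \emph{STOC}, 2015.

\bibitem{DFHPRR15b}
C.~Dwork, V.~Feldman, M.~Hardt, T.~Pitassi, O.~Reingold, and A.~Roth.
Generalization in adaptive data analysis and holdout reuse. In \emph{NIPS}, 2015.

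\bibitem{DR14}
C.~Dwork and A.~Roth.
The algorithmic foundations of differential privacy. \emph{Foundations and Trends in Theoretical Computer Science}, 2014.

\bibitem{FLLZ18}
C.~Fang, C.~J. Li, Z.~Lin, and T.~Zhang.
SPIDER: Near-optimal non-convex optimization via stochastic path-integrated differential estimator. In \emph{NeurIPS}, 2018.

\bibitem{FGV17}
V.~Feldman, C.~Guzm\'an, and S.~Vempala.
Statistical query algorithms for mean vector estimation and stochastic convex optimization. In \emph{SODA}, 2017.

\bibitem{FV19}
V.~Feldman and J.~Vondr\'ak.
High probability generalization bounds for uniformly stable algorithms with nearly optimal rate. In \emph{COLT}, 2019.

\bibitem{FSSSSW19}
D.~Foster, A.~Sekhari, O.~Shamir, N.~Srebro, K.~Sridharan, and B.~Woodworth.
The complexity of making the gradient small in stochastic convex optimization. In \emph{COLT}, 2019.

\bibitem{FSS18}
D.~Foster, A.~Sekhari, and K.~Sridharan.
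Uniform convergence of gradients for non-convex learning and optimization. In \emph{NeurIPS}, 2018.

\bibitem{GL13}
S.~Ghadimi and G.~Lan.
Stochastic first- and zeroth-order methods for nonconvex stochastic programming. \emph{SIAM Journal on Optimization}, 2013.

\bibitem{HRS16}
M.~Hardt, B.~Recht, and Y.~Singer.
Train faster, generalize better: Stability of stochastic gradient descent. In \emph{ICML}, 2016. arXiv:1509.01240.

\bibitem{HR10}
M.~Hardt and G.~Rothblum.
A multiplicative weights mechanism for privacy-preserving data analysis. In \emph{FOCS}, 2010.

\bibitem{HU14}
M.~Hardt and J.~Ullman.
Preventing false discovery in interactive data analysis is hard. In \emph{FOCS}, 2014.

\bibitem{Prox26}
Implicit variance reduction via algorithmic stability: Minibatch-prox for nonconvex stochastic optimization. Preprint, arXiv:2612.46078.

\bibitem{JLNRSS20}
C.~Jung, K.~Ligett, S.~Neel, A.~Roth, S.~Sharifi-Malvajerdi, and M.~Shenfeld.
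A new analysis of differential privacy's generalization guarantees. In \emph{ITCS}, 2020.

\bibitem{Kashin77}
B.~Kashin.
Diameters of some finite-dimensional sets and classes of smooth functions. \emph{Izv. Akad. Nauk SSSR Ser. Mat.}, 1977.

\bibitem{LVSUW21}
T.~Liu, G.~Vietri, T.~Steinke, J.~Ullman, and Z.~S. Wu.
Leveraging public data for practical private query release. In \emph{ICML}, 2021.

\bibitem{Livni24}
R.~Livni. Making progress based on false discoveries. In \emph{ITCS}, 2024.

\bibitem{LT25}
X.~Lyu and K.~Talwar.
Fingerprinting codes meet geometry: Improved lower bounds for private query release and adaptive data analysis. In \emph{STOC}, 2025.

\bibitem{LV10}
Y.~Lyubarskii and R.~Vershynin.
Uncertainty principles and vector quantization. \emph{IEEE Transactions on Information Theory}, 2010.

\bibitem{MeZO}
S.~Malladi, T.~Gao, E.~Nichani, A.~Damian, J.~Lee, D.~Chen, and S.~Arora.
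Fine-tuning language models with just forward passes. In \emph{NeurIPS}, 2023.

\bibitem{MBM18}
S.~Mei, Y.~Bai, and A.~Montanari.
The landscape of empirical risk for nonconvex losses. \emph{Annals of Statistics}, 2018.

\bibitem{NS17}
Y.~Nesterov and V.~Spokoiny.
Random gradient-free minimization of convex functions. \emph{Foundations of Computational Mathematics}, 2017.

\bibitem{NN26}
T.~Nguyen-Cung and B.~T. Nguyen.
Logarithmic-free moment and generalization bounds for uniformly stable algorithms. arXiv:2608.09870, 2026.

\bibitem{NSSSU18}
K.~Nissim, A.~Smith, T.~Steinke, U.~Stemmer, and J.~Ullman.
The limits of post-selection generalization. In \emph{NeurIPS}, 2018.

\bibitem{SU15}
T.~Steinke and J.~Ullman.
Interactive fingerprinting codes and the hardness of preventing false discovery. In \emph{COLT}, 2015.

\bibitem{Vershynin18}
R.~Vershynin. \emph{High-Dimensional Probability}. Cambridge University Press, 2018.

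\bibitem{DPZero}
L.~Zhang, B.~Li, K.~Thekumparampil, S.~Oh, and N.~He.
DPZero: Private fine-tuning of language models without backpropagation. In \emph{ICML}, 2024.

\end{thebibliography}

\appendix

\section{Elementary properties of Laplace and Gaussian noise}

The first lemma is the standard sparse vector argument; see~\cite[Section 3.6]{DR14}.

\begin{lemma}\label{lem:threshold}
Let $F_1,\dots,F_M$ be real functions of a sample, each of which changes by at most $\alpha$
when one example is replaced. Let $\nu,\zeta_1,\dots,\zeta_M$ be independent Laplace variables
of scale $b$. Output the first $i$ with $F_i(S)+\zeta_i\ge\nu$, or report that there is none.
This output is $(3\alpha/b,0)$-stable.
\end{lemma}

\begin{proof}
Let $S$ and $S'$ differ in one example. Suppose that some values of the noise give the output
$i$ on $S$. Add $\alpha$ to $\nu$ and $2\alpha$ to $\zeta_i$. The shifted values give the output
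$i$ on $S'$. The shift changes the joint density by a factor of at most $e^{3\alpha/b}$. If the
output is that there is no such $i$, it suffices to shift $\nu$.
\end{proof}

\begin{lemma}\label{lem:heat}
Let $R$ be Lipschitz and twice continuously differentiable, with $|\tr\nabla^2R|\le B$. Let
$R_\sigma(w)=\E R(w+\sigma u)$, where $u\sim N(0,I_d)$. Then
\[
|R_\sigma-R|\le B\sigma^2/2\qquad\text{and}\qquad\|\nabla R_\sigma-\nabla R\|\le B\sigma\,.
\]
\end{lemma}

\begin{proof}
Let $V=\tr\nabla^2R$ and $V_s(w)=\E V(w+\sqrt s\,u)$. Since $\nabla R$ and $V$ are bounded,
It\^o's formula gives
\[
R_\sigma-R=\frac12\int_0^{\sigma^2}V_s\,ds\,.
\]
The first bound follows. Moreover $\nabla V_s(w)=\E[u\,V(w+\sqrt s\,u)]/\sqrt s$, and the inner
product of this vector with any unit vector is at most $B/\sqrt s$. So $R_\sigma-R$ is Lipschitz
with constant $\frac12\int_0^{\sigma^2}Bs^{-1/2}\,ds=B\sigma$.
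\end{proof}

\end{document}
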